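\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{H\hspace{-3pt}}

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\G}{\mathcal G}
\newcommand{\Gb}{\overline{\mathcal G}}
\newcommand{\W}{\mathsf W}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\schur}{sc}
\DeclareMathOperator{\re}{Re}

\title{How Far Finite Moments Can Replace Concentration\\ in Feature Regression with Data Augmentation}
\author{Claude}
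\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Morisset, Durmus and Hardy give a deterministic equivalent for the test error of data-augmented regression on $n$ samples. It is accurate to order $n^{-1/2}$ for Lipschitz features of concentrated inputs, and they suggest that finite moments of the input entries should suffice. We determine what remains true for inputs with $d\ge n$ independent entries. At a fixed ridge parameter, over entry laws with tail exponent $q>4$, the worst-case error of their formula has exact order
\[
\min\Bigl\{1,\ \frac{(d\log d)^{1/4}+d^{1/(q-2)}}{\sqrt n}\Bigr\}.
\]
Every law with a gap in its support incurs the first term. For random signs, the error is $(\log n/n)^{1/4}$ when $d\asymp n$, and the formula is consistent if and only if $d\log d=o(n^2)$. For a fixed entry law, the formula holds in all input dimensions if and only if the law satisfies a Poincar\'e inequality; otherwise the test error may have no deterministic equivalent at all. Finite moments do suffice for networks with smooth activations.
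\end{abstract}

\section{Introduction}

Data augmentation (DA) trains a model on transformed copies of each example. Its regularizing effect on least squares goes back to Bishop \cite{Bishop}, and Lin et al.\ \cite{Lin} bound the resulting test error for label-preserving schemes. Morisset, Durmus and Hardy \cite{MDH} compute this error. For a ridge readout on $p=O(n)$ frozen Lipschitz features, they approximate it within $n^{-1/2+o(1)}$ by a deterministic equivalent built from the first two moments of the scheme. The input dimension $d$ does not appear in their bound.

The price is a hypothesis on the inputs: every $1$-Lipschitz function of an input vector must be sub-Gaussian, with a constant that does not depend on $d$. Much of the theory of nonlinear features rests on the same hypothesis \cite{LC,Chouard,Schroeder}. It excludes even the simplest discrete inputs, such as independent random signs. In \cite[Section 2]{MDH} the authors anticipate that finite moments of the entries could take its place. This is what happens for \emph{linear} features of independent entries \cite{LP}, where four moments suffice to describe the ridge risk \cite{SD}.

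The most general results available assume instead that quadratic forms of the features concentrate \cite{BZ}. The local laws of \cite{FMPW,MM} require fluctuations of Gaussian size, Misiakiewicz and Saeed \cite{MS} allow a growing constant in an exponential tail bound, and Louart \cite{Louart} needs only moments. Let $M$ be the largest standard deviation of a quadratic form of the features whose matrix has unit Frobenius norm. Without DA, with $p\asymp n$ and bounded covariance, \cite[Theorem 1.6]{Louart} bounds the resolvent error in a fixed direction by $O((1+M^2)/\sqrt n)$. For Lipschitz features of $d\asymp n$ random signs, $M$ can be of order $n^{1/4}$, and this bound does not tend to zero. To our knowledge, neither the true rate nor the admissible range of $d$ was known, even without DA. We prove the following.

\begin{itemize}
\item We find the worst-case error of the formula of \cite{MDH} under a tail condition on the entries, with upper and lower bounds that match up to constants. The rate $n^{-1/2}$ fails however many moments are assumed. When $d\asymp n$, consistency begins above four moments, and the rate stops improving at six.
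\item We show that, for a fixed entry law, validity in every input dimension is equivalent to a Poincar\'e inequality.
\item We construct extremal models from one-hidden-layer networks with weights of operator norm at most one. Their test error concentrates, but second-order statistics do not determine its value. We also prove that the rate $n^{-1/2}$ does hold under finite moments, for every $d$, when the activations have bounded curvature.
\end{itemize}

\subsection{Notation}
We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. For a random matrix, $\Var(A)=\E\|A-\E A\|_F^2$. For a complex matrix, $\re A=(A+A^*)/2$. The map $\clip$ projects each coordinate onto $[-1,1]$. The constants $c,C>0$ may vary between occurrences. They may depend on the parameters $\alpha,\lambda,L$ below and on the entry law and its tail exponent, but never on $n$, $d$ or $p$. In lower bounds, $L$ and $n$ are taken large enough in terms of the other fixed parameters.

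\section{Settings}

We work in the framework of \cite{MDH}. The data $Z_i=(X_i,Y_i)\in\R^d\times\R$, $i\le n$, are i.i.d., and $\varphi:\R^d\to\R^p$ is a feature map. A DA scheme sends $z$ to $(\tau_x(z,\eta),\tau_y(z,\eta))$, where $\eta$ is independent of the data. Its first two moments are
\begin{align*}
\mu_x(z)&=\E\,\varphi(\tau_x(z,\eta)), & \mu_y(z)&=\E\,\tau_y(z,\eta),\\
\Lambda(z)&=\Cov[\varphi(\tau_x(z,\eta))], & \Omega(z)&=\Cov[\varphi(\tau_x(z,\eta)),\tau_y(z,\eta)].
\end{align*}
Let $\widehat\Lambda,\widehat\Omega$ be the sample averages of $\Lambda(Z_i),\Omega(Z_i)$, and let $\overline\Lambda,\overline\Omega$ be their means. Fix $\alpha\in[0,1]$ and $\lambda>0$. The estimator minimizes $1-\alpha$ times the squared loss on the data, plus $\alpha$ times the expected squared loss on the augmented data, plus $\lambda|\theta|^2$. With
\[
\Phi_i=(\varphi(X_i),\mu_x(Z_i))\in\R^{p\times2},\quad \Psi_i=(Y_i,\mu_y(Z_i))\in\R^{1\times 2},\quad \W=\mathrm{Diag}(\sqrt{1-\alpha},\sqrt\alpha),
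\]
it equals
\begin{equation}\label{eq:est}
\hat\theta=R\Bigl(\frac1n\sum_i\Phi_i\W^2\Psi_i^\top+\alpha\widehat\Omega\Bigr),\qquad
R=\Bigl(\frac1n\sum_i\Phi_i\W^2\Phi_i^\top+\alpha\widehat\Lambda+\lambda I\Bigr)^{-1}.
\end{equation}
The test error is the random variable $\G=\mathcal R(\hat\theta)$, where $\mathcal R(\theta)=\E(Y_1-\theta^\top\varphi(X_1))^2$ for deterministic $\theta$.

Put $\Sigma=\E[\varphi(X_1)\varphi(X_1)^\top]$, and define
\begin{gather*}
\mathsf B=\W\Bigl(I_2+\tfrac1n\W\,\E\bigl[\Phi_1^\top\E[R]\Phi_1\bigr]\W\Bigr)^{-1}\W,\qquad
\mathsf D=\tfrac1n\mathsf B\,\E\bigl[\Phi_1^\top\E[R\Sigma R]\Phi_1\bigr]\mathsf B,\\
\overline\theta=\bigl(\E[\Phi_1\mathsf B\Phi_1^\top]+\alpha\overline\Lambda+\lambda I\bigr)^{-1}\bigl(\E[\Phi_1\mathsf B\Psi_1^\top]+\alpha\overline\Omega\bigr).
\end{gather*}
After collecting terms, the deterministic equivalent of \cite[Theorem 1]{MDH} is
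\begin{equation}\label{eq:de}
\Gb=\mathcal R(\overline\theta)+\E\bigl[(\Psi_1-\overline\theta^\top\Phi_1)\,\mathsf D\,(\Psi_1-\overline\theta^\top\Phi_1)^\top\bigr].
\end{equation}

Fix $L\ge1$. Our first three assumptions are quantitative versions of those of \cite{MDH}, with independent label noise and without the concentration hypothesis.

\begin{assumption}\label{H1}
$Y_1=f_\star(X_1)+\varepsilon$, where $f_\star$ is $L$-Lipschitz and $\varepsilon$ is centered, independent of $X_1$, and satisfies $\E e^{\varepsilon^2/L^2}\le2$.
\end{assumption}
\begin{assumption}\label{H2}
$p\le Ln$.
\end{assumption}
\begin{assumption}\label{H3}
The maps $\varphi,\mu_x,\mu_y,\Lambda,\Omega$ are $L$-Lipschitz, and $\Var(\Lambda(Z_1))+\Var(\Omega(Z_1))\le L$.
\end{assumption}

The fourth fixes the scale of the problem.

\begin{assumption}\label{H4}
Each of $\|\Sigma\|$, $\|\E[\mu_x(Z_1)\mu_x(Z_1)^\top]\|$, $\E Y_1^2$, $\E\mu_y(Z_1)^2$ and $|\overline\Omega|$ is at most $L$.
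\end{assumption}

For concentrated inputs, H\ref{H4} amounts to asking that the means be bounded. It cannot be dropped here: without it, the error can diverge for centered features and $d=n$ random signs (Section~\ref{sec:bias}). We call a model \emph{admissible} if it satisfies H\ref{H1}--H\ref{H4}.

As in \cite{LP}, we read the finite-moment setting as one with independent entries. A linear mixing of bounded norm can be absorbed into the maps. Throughout, $\nu$ is a centered law on $\R$ that is not a point mass, and
\[
\Err_\nu(n,d)=\sup\bigl\{\E|\G-\Gb| : \text{admissible models with }X_1\sim\nu^{\otimes d}\bigr\}.
\]

\paragraph{Example: random signs.}
For even $d$, the distance from $x\in\{\pm1\}^d$ to $\{y\in\{\pm1\}^d:\sum_jy_j\le0\}$ is $(2\sum_jx_j)_+^{1/2}$. This $1$-Lipschitz function fluctuates at scale $d^{1/4}$, a classical observation \cite[Chapter 1]{LT}. Let $h$ be its truncation at $d^{1/4}$, and let $u$ consist of $p\asymp n$ further signs. For $d\le n^2$, the features $(1+h/\sqrt n)\clip(u)$ are $C$-Lipschitz with bounded covariance, and their squared norm shows that $M\ge c\,d^{1/4}$.

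\section{Main results}

\begin{theorem}\label{thm:rate}
\begin{enumerate}
\item[(i)] If $\nu(|x|>t)=O(t^{-q})$ with $q>4$, then for all $n\ge1$ and $d\ge2$,
\[
\Err_\nu(n,d)\le C\min\Bigl\{1,\frac{(d\log d)^{1/4}+d^{1/(q-2)}}{\sqrt n}\Bigr\}.
\]
\item[(ii)] If the support of $\nu$ is not an interval, then for all $d\ge n$,
\[
\Err_\nu(n,d)\ge c\min\bigl\{1,(d\log d)^{1/4}/\sqrt n\bigr\}.
\]
\item[(iii)] If $\nu(|x|>t)\asymp t^{-q}$ as $t\to\infty$, with $q>2$, then for all $d\ge n$,
\[
\Err_\nu(n,d)\ge c\min\bigl\{1,d^{1/(q-2)}/\sqrt n\bigr\}.
\]
\end{enumerate}
\end{theorem}

An integer-valued law with tail of order $t^{-q}$ satisfies both (ii) and (iii). So (i) is optimal for every $q>4$ and every $d\ge n$, including the logarithm. For any $\nu$ we also have $\Err_\nu\le C$, by Proposition~\ref{prop:upper} below. The resulting orders for some familiar laws are as follows.

\begin{center}
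\begin{tabular}{lll}
\toprule
Entry law & $\Err_\nu(n,n)$ & For $d\ge n$, $\Err_\nu(n,d)\to0$\\
\midrule
Finitely many values & $(\log n/n)^{1/4}$ & iff $d\log d=o(n^2)$\\
Student, $4<q<6$ degrees of freedom & $n^{-(q-4)/(2q-4)}$ & iff $d=o(n^{q/2-1})$\\
Student, $2<q\le4$ degrees of freedom & $1$ & never\\
\bottomrule
\end{tabular}
\end{center}

Since the bound of \cite{MDH} does not involve $d$, we next ask which entry laws preserve this feature. The law $\nu$ satisfies a \emph{Poincar\'e inequality} if $\Var_\nu f\le C\int|f'|^2\,d\nu$ for all Lipschitz $f$, where $|f'|$ is the local slope.

\begin{theorem}\label{thm:poincare}
If $\nu$ satisfies a Poincar\'e inequality, then $\sup_d\Err_\nu(n,d)\le C/\sqrt n$. If it does not, then for every large $n$ there are a dimension $d$ and an admissible model with $X_1\sim\nu^{\otimes d}$ such that
\[
\inf_{g\in\R}\Prob(|\G-g|\ge c)\ge c .
\]
\end{theorem}

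There is no intermediate behavior. Either \eqref{eq:de} is accurate to order $n^{-1/2}$ in all dimensions, or no deterministic formula is uniformly consistent. The centered exponential law is of the first kind. Every bounded discrete law is of the second.

The extension anticipated in \cite{MDH} becomes true when the Lipschitz condition is strengthened. A \emph{smooth network of depth $\ell$} is a composition of affine maps of operator norm at most $L$ with at most $\ell$ intermediate layers of coordinatewise activations satisfying $|\sigma'|,|\sigma''|\le L$. Widths and biases are arbitrary, and the activation may vary between units.

\begin{theorem}\label{thm:smooth}
Let $\nu$ have a finite moment of order $4(\ell+1)$, and consider an admissible model with $X_1\sim\nu^{\otimes d}$. Write $z=(x,y)$ with $y=f_\star(x)+\varepsilon$. Suppose that $(\varphi(x),y)$ and, for every $\eta$, $(\varphi(\tau_x(z,\eta)),\tau_y(z,\eta))$ are smooth networks of depth $\ell$ in the input $(x,\varepsilon)$. Then $\E|\G-\Gb|\le C_\ell/\sqrt n$, whatever the value of $d$.
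\end{theorem}

The three theorems are proved in Appendix~\ref{app:thms}. The upper bounds in the first two come from an intermediate result that requires no independence between coordinates.

\begin{definition}
For a random vector $Z$, let $K(Z)\in[1,\infty]$ be the least $K\ge1$ such that
\[
\E\bigl[f(Z)^2\,(g(Z)-\E g(Z))^2\bigr]\le K^2
\]
for all $1$-Lipschitz functions $f,g$ with $\E f(Z)^2\le1$.
\end{definition}

\begin{proposition}\label{prop:upper}
Every admissible model satisfies $\E|\G-\Gb|\le C\min\{1,K(Z_1)/\sqrt n\}$.
\end{proposition}

In the proof, $f$ is a residual, and $g$ measures the influence of a sample on its own fitted value. The weight $f^2$ matters because the residual can be carried by rare samples on which $g$ is atypical. This is the source of both the logarithm and the exponent $1/(q-2)$ in Theorem~\ref{thm:rate}.

\section{Extremal examples}

We give two families of examples, with proofs in Appendix~\ref{app:examples}. All of them have centered features and labels, no label noise, and $\Lambda=0$, $\Omega=0$.

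\subsection{Concentration around the wrong value}\label{sec:bias}

The first family is built from a network whose hidden units all agree on integer inputs, although its weight matrix has norm at most one.

\begin{lemma}\label{lem:net}
Let $T$ be prime, let $N\le T^2$, and let $g:\R\to\R$ be $1$-periodic and $1$-Lipschitz. There is a network $F_g(v)=a^\top\sigma(Vv)$ on $\R^N$, with $|a|\le1$, $\|V\|\le1$ and a $1$-Lipschitz activation, such that
\[
F_g(v)=\sqrt T\,g\Bigl(\frac{v_1+\dots+v_N}{T}\Bigr)\qquad\text{for all }v\in\mathbb Z^N .
\]
If $g\ge0$, then $F_g\ge0$ on $\R^N$.
\end{lemma}
\begin{proof}
Index the coordinates by distinct points of the affine plane $\mathbb F_T^2$, and the hidden units by its $T^2+T$ lines. Let $A$ be the line--point incidence matrix. Each point lies on $T+1$ lines, and two points share exactly one. Hence $V=T^{-1/2}(T^{-1}\one\one^\top-A)$ satisfies $V^\top V=I-T^{-2}\one\one^\top\preceq I$. Take $\sigma(t)=T^{-1/2}g(\sqrt T\,t)$ and $a=\one/(T+1)$. For integer $v$ the vector $Av$ is integer, so every hidden unit outputs $T^{-1/2}g(\sum_jv_j/T)$.
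\end{proof}

We use one such network to rescale the features slightly on a rare event, and another to place all of the label variance on that event.

\begin{proposition}\label{prop:bias}
Suppose that the support of $\nu$ is not an interval, and let $d\ge n$. There are two admissible models with $X_1\sim\nu^{\otimes d}$ that differ only in $f_\star$, have the same first and second joint moments of $(\Phi_1,\Psi_1)$, and have the same $\Gb$. Their test errors satisfy
\[
\E\G_1-\E\G_0\ge c\min\Bigl\{1,\frac{(d\log d)^{1/4}}{\sqrt n}\Bigr\},\qquad
\E|\G_k-\E\G_k|\le C\,\frac{\min\{d,n^2\}^{1/8}}{\sqrt n}\quad(k=0,1).
\]
For random signs and $\alpha>0$, one can take $\varphi$ to be a coordinate projection and the DA scheme to be a label-preserving rescaling.
\end{proposition}

The gap is much larger than the fluctuations. It defeats every formula that uses only the law of $\Phi_1$ and the second-order statistics of $(\Phi_1,\Psi_1)$. It lies entirely in the term $\hat\theta^\top\Sigma\hat\theta$, so it also limits the extension of \cite[Proposition 1]{MDH}.

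The label functions in the proof have Lipschitz constant $O(n^{-1/8})$ when $d=n$. Multiplying them by $n^{1/8}$ preserves H\ref{H1}--H\ref{H3} and gives a gap of at least $c(\log n)^{1/4}$. This is why H\ref{H4} is needed.

A random feature scale is a known obstacle to Gaussian-type formulas \cite{ElKaroui}. Coupling that scale to the label appears in \cite[Section 7]{Zhou}, following \cite{Shamir}. Our contribution is to find exactly how much of this effect a Lipschitz map can extract from independent entries.

\subsection{Limits on any deterministic equivalent}

\begin{proposition}\label{prop:fluct}
Consider any of the following cases.
\begin{enumerate}
\item[(a)] $\nu$ is uniform on $\{\pm1\}$, $d\ge n$, and $\kappa=\min\{\sqrt n,(d/\log d)^{1/4}\}$.
\item[(b)] $\nu(|x|>t)\asymp t^{-q}$ with $q>2$, $d\ge n$, and $\kappa=\min\{\sqrt n,d^{1/(q-2)}\}$.
\item[(c)] $\nu$ satisfies no Poincar\'e inequality, $d=d(n)$ is suitably chosen, and $\kappa=\sqrt n$.
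\end{enumerate}
Then some admissible, well-specified model with $p=1$ and $X_1\sim\nu^{\otimes d}$ satisfies
\[
\inf_{g\in\R}\Prob\bigl(|\G-g|\ge c\,\kappa/\sqrt n\bigr)\ge c .
\]
\end{proposition}

For random signs, replacing \eqref{eq:de} by any other deterministic quantity therefore gains at most a factor $\sqrt{\log d}$ in the worst case. For tails of order $t^{-q}$ with $2<q<6$, it gains only a constant.

\section{Conclusion}

Finite moments replace concentration in the theory of \cite{MDH} only in part. For general Lipschitz maps they give a slower rate and a limited range of input dimensions, both of which we have determined. The dimension-free rate requires more, either of the entry law or of the maps: a Poincar\'e inequality is exactly what is needed of the law, and bounded curvature suffices for networks.

We have kept $\lambda$ fixed and measured the error in expectation, whereas \cite{MDH} tracks $\lambda$ and gives high-probability bounds. We also do not know which rate holds on discrete inputs for ReLU networks of fixed depth and bounded weight norms. They are covered neither by Theorem~\ref{thm:smooth} nor by our lower bounds.

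\appendix

\section{Technical preliminaries on concentration of measure}

We first prove an inequality of Fuk--Nagaev type for Lipschitz functions that need not be convex. The proof combines a weighted Pinsker inequality, in the spirit of \cite{BV}, with Marton's coupling method \cite{Marton}.

\begin{lemma}\label{lem:FN}
Let $\xi\in\R^d$ have independent coordinates with $\Prob(|\xi_j|>t)\le Ct^{-q}$ for all $t>0$, where $q>4$. For each $1$-Lipschitz $f$ there is $m_f\in\R$ such that
\[
\Prob(|f(\xi)-m_f|>t)\le Ce^{-ct^4/d}+Cd\,t^{-q}\qquad(t>0).
\]
\end{lemma}
\begin{proof}
Put $b=d^{1/q}$. We may assume $t\ge b$. Let $\xi^\flat_j=\xi_j\one_{|\xi_j|\le b}$, let $P$ be the law of $\xi^\flat$, and set $m_f=\E f(\xi^\flat)$.

\emph{The bounded part.} Let $\pi$ and $\pi'=\rho\pi$ be laws on $[-b,b]$. A maximal coupling $(x,x')$ satisfies $\E(x-x')^2\le2\int x^2|\rho-1|\,d\pi$. Write $|\rho-1|=(\sqrt\rho+1)|\sqrt\rho-1|$, apply Cauchy--Schwarz, and use $\int(\sqrt\rho-1)^2d\pi\le\KL(\pi'|\pi)$. This gives
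\[
\E(x-x')^2\le\Bigl(8\int x^4\,d(\pi+\pi')\ \KL(\pi'|\pi)\Bigr)^{1/2}.
\]
Now let $P'\ll P$. Couple $P$ and $P'$ one coordinate at a time, applying this bound to the conditional laws under $P'$. With $\Gamma(x)=\sum_jx_j^4$, Cauchy--Schwarz and the chain rule for entropy give
\[
\bigl(\E|x-x'|^2\bigr)^2\le8\,(\E_P\Gamma+\E_{P'}\Gamma)\,\KL(P'|P).
\]
We have $\E_P\Gamma\le Cd$. Since $e^s\le1+2s$ on $[0,1]$, also $\log\E_Pe^{\Gamma/b^4}\le Cd/b^4$. The variational formula for entropy then gives $\E_{P'}\Gamma\le b^4\KL(P'|P)+Cd$.

Suppose $P(f>m_f+t)=e^{-s}>0$, and let $P'$ be $P$ conditioned on this event. Then $\KL(P'|P)=s$ and $t\le\E|x-x'|$, so $t^4\le C(ds+b^4s^2)$. Therefore
\[
P(f>m_f+t)\le e^{-ct^4/d}+e^{-ct^2/b^2}\le e^{-ct^4/d}+Cd\,t^{-q}.
\]
The same holds for $-f$.

\emph{The remainder.} Rosenthal's inequality states that independent $V_j\ge0$ satisfy $\E(\sum V_j)^q\le C\sum\E V_j^q+C(\sum\E V_j)^q$. For $V_j=\xi_j^2\one_{b<|\xi_j|\le t}$, the right side is at most $Cdt^q+C(db^{2-q})^q=Cdt^q+Cd^2\le Cdt^q$. Hence
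\[
\Prob(|\xi-\xi^\flat|>t)\le\Prob\bigl(\max_j|\xi_j|>t\bigr)+t^{-2q}\,\E\Bigl(\sum_jV_j\Bigr)^q\le Cd\,t^{-q}.
\]
Since $|f(\xi)-f(\xi^\flat)|\le|\xi-\xi^\flat|$, the lemma follows after adjusting the constants.
\end{proof}

\begin{lemma}\label{lem:K}
Under the assumptions of Lemma~\ref{lem:FN} with $d\ge2$, $K(\xi)\le C\bigl((d\log d)^{1/4}+d^{1/(q-2)}\bigr)$.
\end{lemma}
\begin{proof}
Let $K_0$ be a large constant multiple of $(d\log d)^{1/4}+d^{1/(q-2)}$. For $1$-Lipschitz $g$, set $W_g=(|g(\xi)-m_g|-K_0)_+$. Since $d\le K_0^{q-2}$,
\[
\E W_g^4\le\int_{K_0}^\infty4t^3\,\Prob(|g-m_g|>t)\,dt\le Cd\,e^{-cK_0^4/d}+CdK_0^{4-q}\le CK_0^2 .
\]
In particular $|\E g-m_g|\le CK_0$, so $|g-\E g|\le CK_0+W_g$.

If $f$ is $1$-Lipschitz with $\E f^2\le1$, then $|f|\le CK_0+W_f$. So $\E f^4$ is finite, and
\[
\E f^4\le CK_0^2+2\,\E[f^2W_f^2]\le CK_0^2+CK_0(\E f^4)^{1/2}.
\]
Thus $\E f^4\le CK_0^2$. Finally, $\E[f^2(g-\E g)^2]\le CK_0^2+2(\E f^4\,\E W_g^4)^{1/2}\le CK_0^2$.
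\end{proof}

We also use the following result of Gozlan, Roberto and Samson. Its first assertion is due to Gromov and Milman.

\begin{lemma}[{\cite[Theorems 1.6 and 1.7]{GRS}}]\label{lem:GRS}
Let $\beta(t)$ be the supremum of $\nu^{\otimes N}(\dist(\cdot,A)>t)$ over all $N$ and all Borel sets $A\subset\R^N$ with $\nu^{\otimes N}(A)\ge1/2$. If $\nu$ satisfies a Poincar\'e inequality, then $\beta(t)\le Ce^{-ct}$. Conversely, if $\beta(t)<1/2$ for some $t>0$, then $\nu$ satisfies a Poincar\'e inequality.
\end{lemma}

\section{Deterministic equivalents under fourth-order conditions}

Stack features and labels into $U_i=\binom{\Phi_i}{\Psi_i}\W\in\R^{(p+1)\times2}$. Write $U=U_1$, and let $e$ be the last basis vector of $\R^{p+1}$. By H\ref{H4}, $\|\E UU^\top\|\le2L$. For $K\ge1$, consider the conditions
\begin{align}
\E|U^\top v|^4&\le K^2,\label{Q1}\\
\E\bigl[|U^\top v|^2\,\|U^\top AU-\E U^\top AU\|\bigr]&\le K\sqrt n,\label{Q2}
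\end{align}
for all complex unit vectors $v$ and all complex symmetric $A$ with $\|A\|\le1$.

\begin{lemma}\label{lem:abstract}
Every admissible model satisfies $\E\G+|\Gb|\le C$. Under \eqref{Q1}, $\E|\G-\E\G|\le CK/\sqrt n$. Under \eqref{Q1} and \eqref{Q2}, $\E|\G-\Gb|\le CK/\sqrt n$.
\end{lemma}

As in \cite{MDH}, we remove one pair of columns at a time, and recover the test error from a complex perturbation by Cauchy's formula.

\begin{proof}
\emph{Step 1: averaging $\widehat\Lambda$ and $\widehat\Omega$.}
Let $\theta^\sharp$ be \eqref{eq:est} with $\widehat\Omega$ replaced by $\overline\Omega$. Let $\tilde\theta$ be obtained by also replacing $\widehat\Lambda$ by $\overline\Lambda$, and put $\widetilde\G=\mathcal R(\tilde\theta)$. Define
\[
\Upsilon=1+\frac1n\sum_i|U_i^\top e|^2,\qquad \Delta=\|\widehat\Lambda-\overline\Lambda\|_F+|\widehat\Omega-\overline\Omega| .
\]
Then $\E\Upsilon\le C$ and $\E\Delta^2\le C/n$. We have $R(n^{-1}\sum_i\Phi_i\W^2\Phi_i^\top)R\preceq R\preceq I/\lambda$, and likewise with $\overline\Lambda$. Hence $|\theta^\sharp|+|\tilde\theta|\le C\sqrt\Upsilon$. Moreover, $|\hat\theta-\theta^\sharp|\le C\Delta$ and $\theta^\sharp-\tilde\theta=-\alpha R(\widehat\Lambda-\overline\Lambda)\tilde\theta$. It follows that $|\hat\theta-\tilde\theta|\le C\Delta+C\min\{1,\Delta\}\sqrt\Upsilon$. Therefore $\E\G\le C$, and
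\begin{equation}\label{eq:step1}
|\G-\widetilde\G|\le C(\Delta^2+\Delta\Upsilon).
\end{equation}

\emph{Step 2: test errors as derivatives.}
We repeatedly use the following fact: if $\re A\succeq\gamma I$ with $\gamma>0$, then $\|A^{-1}\|\le1/\gamma$ and $\re A^{-1}\succ0$.

Let $\Xi$ be the second-moment matrix of $(\varphi(X_1),Y_1)$, so that $\|\Xi\|\le2L$. For $|\zeta|\le\lambda/(8L)$, define
\[
P(\zeta)=\begin{pmatrix}\alpha\overline\Lambda+\lambda I&\alpha\overline\Omega\\ \alpha\overline\Omega^\top&\lambda/2+2L^2/\lambda\end{pmatrix}+\zeta\Xi,\qquad
R_\zeta=(R^{-1}+\zeta\Sigma)^{-1}.
\]
Then $P(0)\succeq(\lambda/2)I$ and $\re P(\zeta)\succeq(\lambda/4)I$. Let $\mathcal T$ be the linear map $A\mapsto n^{-1}\E[U^\top AU]$ on deterministic matrices. It satisfies $\|\mathcal T(A)\|\le C\|A\|_*/n$. Set
\[
B_\zeta=\bigl(I_2+\mathcal T(\E R_\zeta\oplus0)\bigr)^{-1},\quad
M(\zeta)=\frac1n\sum_iU_iU_i^\top+P(\zeta),\quad
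\overline M(\zeta)=\E[UB_\zeta U^\top]+P(\zeta).
\]
These matrices are complex symmetric and holomorphic in $\zeta$. We have $\|B_\zeta\|\le1$ and $\re B_\zeta\succ0$. So $Q=M^{-1}$ and $\overline Q=\overline M^{-1}$ both have norm at most $4/\lambda$.

For a symmetric matrix $A$ with blocks of sizes $p$ and $1$, consider the Schur complement
\[
\schur(A)=A_{22}-A_{21}A_{11}^{-1}A_{12}=1/(e^\top A^{-1}e).
\]
Its differential is $w^\top(dA)w$, where $w=(-A_{11}^{-1}A_{12},1)$. At $\zeta=0$, this vector is $(-\tilde\theta,1)$ for $M$ and $(-\overline\theta,1)$ for $\overline M$. Also $\W B_0\W=\mathsf B$ and $\W\,\partial_\zeta B_\zeta|_{0}\,\W=\mathsf D$. Consequently
\begin{equation}\label{eq:deriv}
\widetilde\G=\partial_\zeta\schur(M(\zeta))\big|_{0},\qquad \Gb=\partial_\zeta\schur(\overline M(\zeta))\big|_{0}.
\end{equation}
The last column of $\overline M$ is bounded and $\|\overline M_{11}^{-1}\|\le4/\lambda$. Thus $|\schur(\overline M(\zeta))|\le C$, and Cauchy's formula gives $|\Gb|\le C$.

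This proves the first claim, and we may now assume $K\le\sqrt n$. Then \eqref{Q1} gives $\E\Upsilon^2\le C$, and \eqref{eq:step1} gives $\E|\G-\widetilde\G|\le C/\sqrt n$.

The eigenvalues $z$ of $\zeta M(0)^{-1/2}\Xi M(0)^{-1/2}$ satisfy $|z|\le1/2$, so $\re(1+z)^{-1}\ge2/3$. Hence $\re(e^\top Q(\zeta)e)\ge\frac23e^\top Q(0)e$, and
\begin{equation}\label{eq:scbound}
|\schur(M(\zeta))|\le\tfrac32\schur(M(0))\le\tfrac32M_{22}(0)\le C\Upsilon .
\end{equation}

\emph{Step 3: variance.}
Fix $\zeta$. Let $Q_-$ be $Q$ with the first sample removed, and put $\hat B=(I_2+U^\top Q_-U/n)^{-1}$. Then $\|\hat B\|\le1$, and the Woodbury identity gives
\begin{equation}\label{eq:wood}
Q-Q_-=-\tfrac1nQ_-U\hat BU^\top Q_-,\qquad U^\top Q=\hat BU^\top Q_- .
\end{equation}
Since $Q_-$ is independent of $U$, the Efron--Stein inequality and \eqref{Q1} yield
\begin{equation}\label{eq:var}
\Var(e^\top Qe)\le n\,\E|e^\top(Q-Q_-)e|^2\le n^{-1}\E|U^\top Q_-e|^4\le CK^2/n .
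\end{equation}
For an independent copy $M'$, we have $\schur(M)-\schur(M')=\schur(M)\schur(M')\,e^\top(Q'-Q)e$. By \eqref{eq:scbound}, \eqref{eq:var} and Cauchy--Schwarz, its expected modulus is at most $CK/\sqrt n$. Cauchy's formula and \eqref{eq:deriv} now prove the second claim.

\emph{Step 4: bias.}
Put $\overline S=\E[UB_\zeta U^\top]$. By exchangeability, $I=\E[UU^\top Q]+P\,\E Q$. With \eqref{eq:wood} and independence, this gives
\begin{equation}\label{eq:biasid}
\E Q-\overline Q=\overline Q\,\overline S\,\E[Q-Q_-]+\overline Q\,\E\bigl[U(B_\zeta-\hat B)U^\top Q_-\bigr].
\end{equation}
The first term has norm at most $C/n$, by \eqref{eq:wood} and $\|\E UU^\top\|\le 2L$. For the second, $\|B_\zeta-\hat B\|\le\|\delta_1\|+\|\delta_2\|$, where
\[
\delta_1=\tfrac1nU^\top Q_-U-\mathcal T(Q_-),\qquad \delta_2=\mathcal T(Q_--\E R_\zeta\oplus0).
\]

We claim that $\E\|\delta_2\|\le C/\sqrt n$. Let $\widetilde R=M_{11}^{-1}$. The matrices $Q-Q_-$ and $Q-\widetilde R\oplus0$ have rank at most two and bounded norm, so their images under $\mathcal T$ have norm at most $C/n$. Efron--Stein then gives $\E\|\mathcal T(Q-\E Q)\|\le C/\sqrt n$. Finally, the resolvent identity gives $\E\|\widetilde R-R_\zeta\|_*\le Cp\,\E\Delta\le C\sqrt n$. These bounds together prove the claim.

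The vectors $v=\overline Qe$ and $v'=Q_-e$ are bounded, and $(v',Q_-,\delta_2)$ is independent of $U$. Condition on the other samples, and apply \eqref{Q2} to $\delta_1$. The $(e,e)$ entry of the second term of \eqref{eq:biasid} is then at most
\[
\E\bigl[(|U^\top v|^2+|U^\top v'|^2)(\|\delta_1\|+\|\delta_2\|)\bigr]\le CK/\sqrt n
\]
in modulus. Together with \eqref{eq:var}, this shows $\E|e^\top(Q-\overline Q)e|^2\le CK^2/n$. By \eqref{eq:scbound} and Cauchy--Schwarz,
\[
\E|\schur(M)-\schur(\overline M)|=|\schur(\overline M)|\ \E\bigl|\schur(M)\,e^\top(\overline Q-Q)e\bigr|\le CK/\sqrt n ,
\]
uniformly on $|\zeta|=\lambda/(8L)$. Cauchy's formula and \eqref{eq:deriv} finish the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
By the first claim of Lemma~\ref{lem:abstract}, we may assume $K:=K(Z_1)\le\sqrt n$. Let $f$ be the real or imaginary part of an entry of $U^\top v$. It is a $C$-Lipschitz function of $Z_1$ with $\E f^2\le C$. Hence
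\[
\E f^4\le2\,\E[f^2(f-\E f)^2]+2(\E f^2)^2\le CK^2 .
\]
Let $u_1,u_2$ be the columns of $U$. Split $A$ into real and imaginary parts, split these into positive and negative parts, and polarize. Each entry of $U^\top AU$ becomes a fixed linear combination of terms $g^2$, where $g=|A_0^{1/2}(u_j\pm u_k)|$ and $0\preceq A_0\preceq I$. Such a $g$ is $C$-Lipschitz, and $\E g^2\le Cn$ by H\ref{H2} and H\ref{H4}.

With $g_\circ=g-\E g$, we have $g^2-\E g^2=2(\E g)g_\circ+g_\circ^2-\E g_\circ^2$. The definition of $K$ gives $\E[f^2g_\circ^2]\le CK^2$ and, with the constant weight, $\E g_\circ^2\le CK^2$. Thus
\[
\E\bigl[f^2|g^2-\E g^2|\bigr]\le C\sqrt n\,\bigl(\E f^2\ \E[f^2g_\circ^2]\bigr)^{1/2}+CK^2\le CK\sqrt n .
\]
So \eqref{Q1} and \eqref{Q2} hold with $CK$ in place of $K$, and Lemma~\ref{lem:abstract} applies.
\end{proof}

\section{Proofs of Propositions \ref{prop:bias} and \ref{prop:fluct}}\label{app:examples}

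\begin{proof}[Proof of Proposition~\ref{prop:bias}]
\emph{Two independent blocks.}
Put $p=\lfloor\min\{1,\lambda\}\,n/8\rfloor$ and $N=\min\{\lfloor d/4\rfloor,n^2\}$. Let $u_j=\clip(x_{2j}-x_{2j-1})$ for $j\le p$. These variables are i.i.d., symmetric, and of variance at least $c$.

Since the support of $\nu$ has a gap, some Lipschitz function $\chi$ takes $\nu$-almost surely the values $0$ and $1$, each with positive probability. Taking differences of $\chi$ over $N$ further disjoint pairs of coordinates gives i.i.d.\ symmetric, nondegenerate variables $v_j\in\{-1,0,1\}$. The vectors $u$ and $v$ are independent $C$-Lipschitz functions of $x$.

\emph{A rare event.}
Let $b=\lfloor c_1\log N\rfloor$ and $N'=\lfloor N/b\rfloor$. Keep the first $bN'$ variables $v_j$, divide them into $b$ blocks of size $N'$, and let $S$ be their total sum. By Bertrand's postulate there is a prime $T\in[b\sqrt{N'},2b\sqrt{N'}]$. Then $T^2\ge bN'$ and $T\asymp\sqrt{N\log N}$.

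By the central limit theorem, for large $N$ each block sum lies in $[5T/(16b),7T/(16b)]$ with probability at least some $\pi_0\in(0,1)$ that depends only on $\nu$. Choosing $c_1=1/(4\log(1/\pi_0))$ gives
\begin{equation}\label{eq:rare}
\Prob\bigl(5/16\le S/T\le7/16\bigr)\ge\pi_0^{\,b}\ge N^{-1/4}.
\end{equation}

\emph{Three networks.}
On $[0,1/2]$, define
\[
g(t)=\min\{(t-\tfrac18)_+,\tfrac18\},\qquad g_0(t)=(\tfrac1{16}-|t-\tfrac1{16}|)_+,\qquad g_1(t)=(\tfrac18-|t-\tfrac38|)_+ .
\]
Extend $g$ to an even function and $g_0,g_1$ to odd functions, all of period $1$. They are $1$-Lipschitz. With the networks of Lemma~\ref{lem:net}, set
\[
H=\min\{\sqrt T/8,\sqrt n\},\qquad s=1+\frac{\min\{F_g(v),H\}}{\sqrt n},\qquad r_k=\frac{F_{g_k}(v)}{(\E F_{g_k}(v)^2)^{1/2}} .
\]
Then $1\le s\le2$ everywhere, and each $r_k$ is centered with unit variance. Almost surely,
\begin{equation}\label{eq:support}
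r_k\ne0\ \Longrightarrow\ s=s_k,\qquad\text{where } s_0=1,\quad s_1=1+H/\sqrt n .
\end{equation}
By \eqref{eq:rare}, $\E F_{g_1}^2\ge cTN^{-1/4}$. Since $T/\sqrt N\to\infty$, also $\E F_{g_0}^2\ge\E[S^2\one_{|S|\le T/16}]/T\ge cN/T$. Hence each $r_k$ is $CN^{-1/8}$-Lipschitz and satisfies $r_k^2\le CN^{1/4}$ almost surely.

\emph{The models.}
Model $k$ has $Y=r_k$, features $\varphi=su$, and the identity as its DA scheme. In this case put $\beta=1$.

In the variant for random signs with $\alpha>0$, take instead $u=(x_1,\dots,x_p)$ and $\varphi=u$. The scheme replaces $u$ by $s\clip(u)$, and keeps the other coordinates and the label. In this case put $\beta=\alpha$.

Since $s$ is $C/\sqrt n$-Lipschitz and $|\clip(u)|\le\sqrt n$, all these maps are $C$-Lipschitz. The models are therefore admissible. In both variants, the loss of a sample is
\[
(1-\beta)(Y-\theta^\top u)^2+\beta(Y-s\,\theta^\top u)^2 .
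\]
The law of $\Phi_1$ does not depend on $k$. We have $\Psi_1=(Y,Y)$ with $\E Y^2=1$, and $Y$ is uncorrelated with $\Phi_1$ by the symmetry of $u$. So the first two joint moments agree, $\overline\theta=0$, and $\Gb=1+\one^\top\mathsf D\one$ in both models. Moreover, $\G_k=1+\varsigma|\hat\theta|^2$, where $\Sigma=\varsigma I$ and $\varsigma\ge c$.

\emph{The gap.}
Write $\omega(s)=1-\beta+\beta s^2$ and $\gamma(s)=1-\beta+\beta s$, and index samples by superscripts. Then
\[
\hat\theta=\frac1n\sum_i\gamma(s^{i})Y^{i}Ru^{i},\qquad R=\Bigl(\frac1n\sum_i\omega(s^{i})u^{i}(u^{i})^\top+\lambda I\Bigr)^{-1}.
\]
Changing the sign of one $u^i$ preserves $R$ and the joint law. Hence the off-diagonal terms of $\E|\hat\theta|^2$ vanish.

Let $R_-$ omit the first sample, and put $a_1=(u^1)^\top R_-u^1/n$ and $a_2=|R_-u^1|^2/n$. The pair $(a_1,a_2)$ is independent of $(s^1,Y^1)$, and its law does not depend on $k$. The Sherman--Morrison formula and \eqref{eq:support} give the exact identity
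\[
\E\G_k=1+\varsigma\,\E\bigl[a_2\,\psi(s_k)^2\bigr],\qquad \psi(s)=\frac{\gamma(s)}{1+\omega(s)a_1}.
\]
We have $0\le a_1\le p/(n\lambda)\le1/8$. For $s\in[1,2]$, this gives $\psi\ge2/3$ and
\[
\psi'(s)=\beta\,\frac{1+\omega a_1-2\gamma sa_1}{(1+\omega a_1)^2}\ge\beta\,\frac{1-7a_1}{9/4}\ge\frac\beta{18}.
\]
The eigenvalues of $R_-^{-1}$ have average at most $4+\lambda$. By Jensen's inequality, $\E a_2\ge c\,\E\tr(R_-^2)/n\ge c\,(p/n)(4+\lambda)^{-2}\ge c$. Therefore $\E\G_1-\E\G_0\ge cH/\sqrt n$, and $H\asymp\min\{(d\log d)^{1/4},\sqrt n\}$.

\emph{The fluctuations.}
Unit linear forms in $u$ have fourth moment at most $3$, and $\E Y^4\le CN^{1/4}$. So \eqref{Q1} holds with $K=CN^{1/8}$, and Lemma~\ref{lem:abstract} bounds $\E|\G_k-\E\G_k|$ as claimed.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fluct}]
In each case we construct a centered $C$-Lipschitz function $r$ and a number $k\asymp\kappa$ with
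\begin{equation}\label{eq:spike}
|r|\le k\le\sqrt n\ \text{ a.s.},\qquad \E r^2\le C,\qquad \Prob(|r|=k)\ge c/k^2 .
\end{equation}
We first show that this suffices. Take $\varphi=f_\star=r$ and the identity scheme. Then
\[
\G=\frac{\lambda^2\,\E r^2}{(\lambda+V)^2},\qquad V=\frac1n\sum_ir(X_i)^2,
\]
and $\E r^2\ge c$. Let $V'$ be an independent copy of $V$. Since $k\to\infty$, \eqref{eq:spike} gives
\[
\E(V-V')^2\ge ck^2/n,\qquad \E(V-V')^4\le C(k^6/n^3+k^4/n^2)\le Ck^4/n^2 .
\]
By the Paley--Zygmund and Markov inequalities, with probability at least $c$ we have both $|V-V'|\ge ck/\sqrt n$ and $V+V'\le C$. On this event the two test errors differ by at least $ck/\sqrt n$. At least one of them is then at half that distance or more from any given $g$, which proves the claim.

\emph{Case (a).}
Let $N=\min\{d,\lfloor n^2\log n\rfloor\}$, $k=(N/\log N)^{1/4}$ and $S=x_1+\dots+x_N$. For $t\ge0$, define on the cube
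\[
r=k\,\mathrm{sign}(S)\min\{1,(|S|-t)_+/k^2\}.
\]
For two points of the cube,
\[
|r(x)-r(x')|\le\min\{2k,|S-S'|/k\}\le\sqrt{2|S-S'|}\le|x-x'| .
\]
So $r$ extends to a $1$-Lipschitz function on $\R^d$. The moment $\E r^2$ is continuous in $t$, exceeds $1$ at $t=0$, and vanishes at $t=N$. Choose $t$ with $\E r^2=1$. Then $\Prob(|S|>t)\ge k^{-2}\ge N^{-1/2}$.

Hoeffding's inequality gives $\Prob(|S|>3\sqrt{N\log N})\le2N^{-9/2}$. Thus $\Prob(t<|S|\le3\sqrt{N\log N})\ge k^{-2}/2$. For $0\le j\le4\sqrt{N\log N}$ with the parity of $N$,
\[
\frac{\Prob(S=j+2)}{\Prob(S=j)}=\frac{N-j}{N+j+2}\ge1-\frac C{k^2}.
\]
Iterating $\lceil k^2/2\rceil$ times gives $\Prob(|S|>t+k^2)\ge c/k^2$. This proves \eqref{eq:spike}.

\emph{Case (b).}
Let $N=\min\{\lfloor d/2\rfloor,\lfloor n^{q/2-1}\rfloor\}$ and $k=N^{1/(q-2)}$, so that $Nk^{-q}=k^{-2}$. The variables $v_j=x_{2j}-x_{2j-1}$, $j\le N$, are i.i.d.\ and symmetric, with tails of order $t^{-q}$. Put
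\[
r=\rho\bigl(\max_jv_j\bigr)-\rho\bigl(\max_j(-v_j)\bigr),\qquad \rho(t)=\min\{(t-k)_+,k\}.
\]
This function is $C$-Lipschitz, odd in $v$, and bounded by $k$. Moreover,
\[
\Prob(r\ne0)\le N\,\Prob(|v_1|>k)\le \frac C{k^2},\qquad
\Prob(r=k)\ge N\,\Prob(v_1\ge2k)\,\Prob(|v_1|\le k)^{N-1}\ge \frac c{k^2}.
\]
This proves \eqref{eq:spike}.

\emph{Case (c).}
Let $k=\sqrt n$. By Lemma~\ref{lem:GRS}, there are $N$ and $A\subset\R^N$ such that $\nu^{\otimes N}(A)\ge1/2$ and $\delta=\dist(\cdot,A)$ exceeds $n^2k$ with probability at least $1/4$. One of the shells $\{jk<\delta\le(j+1)k\}$, $0\le j<n^2$, has mass at most $n^{-2}$. For this $j$, the $1$-Lipschitz function $h=\min\{(\delta-jk)_+,k\}$ satisfies
\[
\pi:=\Prob(h=k)\in[1/4,1/2],\qquad \Prob(0<h<k)\le n^{-2}.
\]
Choose $\ell\le\log_2(4n)$ with $\pi^\ell\in[1/(4n),1/n]$. Let $h_*$ be the minimum of $\ell$ copies of $h$ on disjoint blocks of coordinates. It is $1$-Lipschitz, with $\Prob(h_*=k)\ge1/(4n)$ and $\Prob(h_*>0)\le1/n+\ell/n^2$. The difference $r$ of two copies of $h_*$ on disjoint blocks satisfies \eqref{eq:spike}.
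\end{proof}

\section{Proofs of Theorems \ref{thm:rate}, \ref{thm:poincare} and \ref{thm:smooth}}\label{app:thms}

Write $\xi=(X_1,\varepsilon)\in\R^{d+1}$. By H\ref{H1}, $Z_1$ is a $C$-Lipschitz function of $\xi$. Rescaling $f$ and $g$ in the definition of $K$ shows that $K(Z_1)\le CK(\xi)$.

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Part (i) follows from Lemma~\ref{lem:K}, applied to $\xi$, and Proposition~\ref{prop:upper}. For (ii), the two models of Proposition~\ref{prop:bias} share $\Gb$, so one of them has $\E|\G-\Gb|\ge(\E\G_1-\E\G_0)/2$. Part (iii) follows from Proposition~\ref{prop:fluct}(b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poincare}]
Suppose that $\nu$ satisfies a Poincar\'e inequality, and let $g$ be $1$-Lipschitz on $\R^{d+1}$. By Lemma~\ref{lem:GRS}, $g(X_1,0)$ has exponential tails about its median, uniformly in $d$. Since $|g(\xi)-g(X_1,0)|\le|\varepsilon|$, we obtain $\E(g(\xi)-\E g(\xi))^4\le C$. Cauchy--Schwarz gives $K(\xi)\le C$, and Proposition~\ref{prop:upper} applies. The second assertion is Proposition~\ref{prop:fluct}(c).
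\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:smooth}]
Here the constants may also depend on $\ell$. For a map $F$ on $\R^{d+1}$ and $t\in\R^{d+1}$, let $J_F(\xi,t)$ be the matrix with columns $F(\xi+t_je_j)-F(\xi)$. We claim that a smooth network of depth $\ell$ satisfies
\begin{equation}\label{eq:tame}
\|J_F(\xi,t)\|\le C(1+|t|_\infty)^{\ell+1}.
\end{equation}
For the identity map, $J=\mathrm{Diag}(t)$. An affine layer multiplies $\|J\|$ by at most $L$. An activation layer replaces $J$ by $\mathrm{Diag}(\sigma')J+E$, where $|E_{ij}|\le LJ_{ij}^2/2$. The absolute row sums of $E$ are at most $C\|J\|^2$. Its absolute column sums are at most $C|t|_\infty^2$, because the preceding layers are $C$-Lipschitz. The Schur test gives $\|E\|\le C|t|_\infty\|J\|$, and \eqref{eq:tame} follows by induction.

The bound \eqref{eq:tame} is preserved by averaging over $\eta$. It therefore holds for $F=(\varphi(X_1),Y_1,\mu_x(Z_1),\mu_y(Z_1))$, viewed as a function of $\xi$.

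Choose $b\le C$ with $\Prob(|\xi_j|\le b)\ge1/2$ for all $j$. Draw a single $x'\sim\nu$ and a copy $\varepsilon'$ of $\varepsilon$, independently of $\xi$. Put $\xi'=(x',\dots,x',\varepsilon')$ and $t_j=(\xi_j'-\xi_j)\one_{|\xi_j|\le b}$. For any square-integrable $f$ and any fixed $\xi$, the variance of $f$ in its $j$th coordinate is at most
\[
\E_{\xi'}\bigl(f(\xi+(\xi_j'-\xi_j)e_j)-f(\xi)\bigr)^2 .
\]
That variance does not depend on $\xi_j$. Averaging over $\{|\xi_j|\le b\}$ and applying Efron--Stein gives
\[
\Var f(\xi)\le2\,\E\sum_j\bigl(f(\xi+t_je_j)-f(\xi)\bigr)^2 .
\]
Take $f=F^\top AF$ with $A$ real symmetric, and write $J=J_F(\xi,t)$. The sum on the right is at most
\[
8|J^\top AF|^2+2\|J^\top AJ\|_F^2\le8\|J\|^2|AF|^2+2\|J\|^4\|A\|_F^2 .
\]
By \eqref{eq:tame}, $\|J\|\le C(1+|x'|+|\varepsilon'|)^{\ell+1}$. This upper bound is independent of $\xi$ and has bounded fourth moment. Also $\E|AF|^2\le C\|A\|_F^2$ by H\ref{H4}. Therefore $\Var(F^\top AF)\le C\|A\|_F^2$.

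Now $|U^\top v|^2$ is a quadratic form in $F$ whose mean and Frobenius norm are at most $C$. This gives \eqref{Q1} with $K=C$. The real and imaginary parts of the entries of $U^\top AU$, for $\|A\|\le1$, are quadratic forms in $F$ of Frobenius norm at most $C\sqrt n$. Cauchy--Schwarz then gives \eqref{Q2} with $K=C$, and Lemma~\ref{lem:abstract} concludes the proof.
\end{proof}

\end{document}
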